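# SHARP HORIZON-FREE BOUNDS ON THE NUMBER OF SCENARIOS IN THE SUPPORT PRINCIPLE FOR A DISCRETE MINIMAX PROBLEM

Claude

*Autonomous unpublished manuscript*

The support principle for processes described by inclusions is due to Boltyanskii [1], who also treated minimax criteria [2]. Sach [3] established it for discrete inclusions with a vector-valued criterion. In a minimax problem the cost depends on a parameter, which we call a scenario, and the adjoint equation involves a convex combination of worst scenarios. Theorems 4.1 and 4.2 of [3] assert that $n+1$ scenarios suffice for a state in $R^n$, whatever the number $K$ of steps. The proof given there yields $n(K+1)+1$ scenarios, and we shall see that this number cannot be lowered. In continuous time one uses a measure on the set of scenarios [4].

This paper determines what can be achieved with a number $N$ of scenarios that does not depend on the horizon. Put

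$$\rho(n,N)=\min\{N^{-1/2},\ nN^{-3/2}\}.$$

- If the gradient bounds of the stage costs have sum at most 1, then $N$ scenarios give the support principle with an error $O(\rho)$ in the summed adjoint equation. All other conditions hold exactly. This order is optimal for $N\le n(K+1)/2$ (Theorem 3.1).
- For a time-independent cost whose gradient has $q$ bounded derivatives, and a trajectory of bounded velocity, the optimal horizon-free order for fixed $n,q$ is $N^{-q-3/2}$ (Theorem 3.2).
- For a convex process with normalized velocities and gradients, $N$ evaluations of a worst scenario suffice to find a trajectory that is optimal within $54\rho$, and to certify this. For $K\ge2$ and $N\le nK/300$, no deterministic method and no choice of $N$ scenarios gives a better order (Theorems 4.1 and 4.2).

In the first and third settings, small accuracy $\varepsilon$ uniformly in the horizon therefore takes a number of scenarios of the exact order $\min\{\varepsilon^{-2},(n/\varepsilon)^{2/3}\}$.

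The closest general results are the dimension-free theorems of Carathéodory and Helly type [5, 6] and the subgradient method [7]. They give the order $N^{-1/2}$. Carathéodory's theorem on a coarse time grid gives $n/N$. To our knowledge, the sharp orders above are new for these problems. The tools are known: sparsification by partial colouring appears in [8, 9], and the generation of worst scenarios in [10]. Further credits are given in §4.

## §1. NOTATIONS AND DEFINITIONS

We write $|\cdot|$ for the Euclidean norm, $U$ for the closed unit ball of $R^n$, and $\mathbf E$ for expectation. For a set-valued mapping $T$ we put $c^T(\psi,x)=\sup\{\langle\psi,y\rangle:y\in T(x)\}$. Throughout, $K\ge 1$ and $d=n(K+1)$. The letter $C$ denotes absolute constants, and $C(n,q)$ denotes constants depending only on $n$ and $q$.

A trajectory $x=(x(0),\dots,x(K))$ in $R^n$ is admissible if

$$x(k+1)\in A^k(x(k))\quad(0\le k<K),\qquad 0\in B^k(x(k))\quad(0\le k\le K).$$

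It is optimal if it minimizes, among admissible trajectories, the criterion

$$S(x)=\max_{\alpha\in\Delta}J(x,\alpha),\qquad J(x,\alpha)=\sum_{k=0}^K h(k,x(k),\alpha).$$

Here $\Delta$ is a compact space, and $h$ and its gradient $h_x$ are continuous in $(x,\alpha)$.

**Definition 1.1.** The process is *regular* if each mapping $T=A^k,B^k$ has compact convex values, has a support function differentiable in $x$, and satisfies one of the two hypotheses of [3]:

1. A local $C^1$ selection of $T$ passes through every point of its graph.
2. The values of $T$ have non-empty interiors, and $c^T$, $\partial c^T/\partial x$ are jointly continuous.

**Definition 1.2.** An admissible trajectory $\bar x$ satisfies the *support principle with $N$ scenarios and defect $\varepsilon$* if there are vectors $\psi(k)$, $\varphi(k)$ and numbers $\mu_1,\dots,\mu_N\ge0$, not all zero, and maximizers $\alpha_1,\dots,\alpha_N$ of $J(\bar x,\cdot)$, with the following properties.

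(a) $c^{A^k}(\psi(k),\bar x(k))=\langle\psi(k),\bar x(k+1)\rangle$ for $k<K$, and $c^{B^k}(\varphi(k),\bar x(k))=0$ for $k\le K$.

(b) The residuals

$$r(k)=\psi(k-1)-\frac{\partial}{\partial x}\Big[c^{A^k}(\psi(k),x)+c^{B^k}(\varphi(k),x)-\sum_j\mu_jh(k,x,\alpha_j)\Big]_{x=\bar x(k)}$$

satisfy $\|r\|_*\le\varepsilon\sum_j\mu_j$, where

$$\|r\|_*=\max_{0\le k\le K}\Big|\sum_{l=k}^K r(l)\Big|.$$

We set $\psi(-1)=0$ and omit the term with $A^K$.

For $\varepsilon=0$ this is the support principle of [3]. Theorem 3.1 and Remark 3.1 of [3], applied in the space $R^d$ of trajectories, give the following fact.

**(F0)** Every optimal trajectory of a regular process satisfies the support principle with $d+1$ scenarios and defect $0$.

We also use three results about measures on finite-dimensional spaces. "Symmetric" means symmetric about the origin.

**(F1)** (Royen [11]) If $\gamma$ is a centred Gaussian measure and $Q,Q'$ are closed convex symmetric sets, then $\gamma(Q\cap Q')\ge\gamma(Q)\gamma(Q')$.

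**(F2)** (Rothvoss [12]) There is an absolute constant $\delta\in(0,1)$ with the following property. Let $m\ge1/\delta$, and let $H\subset R^m$ be a subspace of codimension at most $\delta m$. Let $Q\subset H$ be a closed convex symmetric set whose standard Gaussian measure in $H$ is at least $e^{-\delta m}$. Then $Q\cap[-1,1]^m$ contains a point with at least $\delta m$ coordinates equal to $\pm1$.

**(F3)** (Grünbaum's inequality; see [13]) For a log-concave probability density, every closed half-space containing the barycentre has measure at least $1/e$.

## §2. REDUCTION OF A CONVEX COMBINATION OF SEQUENCES

Let $g_i=(g_i(0),\dots,g_i(K))$ be finitely many sequences in $R^n$. Let $\mu=(\mu_i)$ be a probability vector, and let $N\ge1$.

**Theorem 2.1.** Put $L=\sum_k\max_i|g_i(k)|$. There is a probability vector $\nu$ with at most $N$ non-zero entries such that

$$\Big\|\sum_i(\nu_i-\mu_i)g_i\Big\|_*\le CL\rho(n,N).$$

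**Proof.** Let $\kappa$ be the constant of Lemma 2.1 below, and suppose that $\mu$ has $s\ge1/\kappa$ non-zero entries. We first show that $s$ can be reduced to at most $(1-\kappa)s$ at the cost of an error at most $(8/\kappa)L\rho(n,s)$. Write $g_y=\sum_i y_ig_i$.

If $\kappa s<n$, apply the lemma with no functionals and with the single seminorm $\sum_k|g_y(k)|$. The error is at most $4L/\sqrt s\le(4/\kappa)L\rho(n,s)$.

If $\kappa s\ge n$, put $M=\lfloor\kappa s/n\rfloor\ge\kappa s/(2n)$. The numbers

$$T_k=\sum_{l\ge k}\max_i|g_i(l)|$$

are non-increasing and lie in $[0,L]$. Partition $[0,L]$ into $M$ intervals of equal length, and group the instants $k$ according to the interval that contains $T_k$. This gives at most $M$ blocks of consecutive instants.

To a block $I$ with last instant $k^*$ attach the $n$ coordinates of $\sum_{l\ge k^*}g_y(l)$ as functionals, and the seminorm

$$Z_I(y)=\sum_{k\in I\setminus\{k^*\}}|g_y(k)|.$$

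The lemma applies with $\eta=L/M$. For $y=\nu-\mu$ the tail sum at $k^*$ vanishes, so every tail sum starting in $I$ is bounded by $Z_I(y)$. The error is at most $4L/(M\sqrt s)\le(8/\kappa)L\rho(n,s)$, as claimed.

If $N\ge1/\kappa$, repeat this step until at most $N$ entries remain. Read backwards, the values of $s$ at which a step is made are at least $N,\ N/(1-\kappa),\ N/(1-\kappa)^2,\dots$. Since $\rho(n,\lambda N)\le\lambda^{-1/2}\rho(n,N)$ for $\lambda\ge1$, the errors are bounded by a geometric series with sum $CL\rho(n,N)$.

If $N<1/\kappa$, any $\nu$ with one non-zero entry has error at most $2L\le2\kappa^{-3/2}L\rho(n,N)$. ∎

**Theorem 2.2.** Let $q\ge1$ be an integer, and suppose that $g_i(k)=f_i(x(k))/(K+1)$, where $|x(k+1)-x(k)|\le1/K$. Suppose that the maps $f_i:R^n\to R^n$ are of class $C^q$, with all partial derivatives of orders $0,\dots,q$ bounded in norm by 1. Then the bound in Theorem 2.1 can be replaced by $C(n,q)N^{-q-3/2}$.

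**Proof.** Let $P$ be $n$ plus the dimension of the space of polynomial maps $R^n\to R^n$ of degree less than $q$. Suppose that $\mu$ has $s\ge P/\kappa$ non-zero entries, and put $M=\lfloor\kappa s/P\rfloor$. Divide the instants into at most $M$ consecutive blocks, each with at most $\lfloor K/M\rfloor+1$ elements. On a block, the points $x(k)$ lie within $1/M$ of the first one.

On each block $I$ write $f_i=p_i+R_i$, where $p_i$ is the Taylor polynomial of degree $q-1$ at the first point. The remainder vanishes at that point and is at most $C(n,q)M^{-q}$ at the other points, of which there are at most $K/M$.

As functionals take the coefficients of $\sum_i y_ip_i$ and the coordinates of $\sum_{k\in I}\sum_i y_iR_i(x(k))$. As seminorm take

$$Z_I(y)=\frac1{K+1}\sum_{k\in I}\Big|\sum_i y_iR_i(x(k))\Big|.$$

Lemma 2.1 applies with $\eta=C(n,q)M^{-q-1}$. For $y=\nu-\mu$, the sum of $g_y$ over each block vanishes, and its sum over part of a block is bounded by $Z_I(y)$. One step thus costs at most $C(n,q)s^{-q-3/2}$.

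For $N\ge P/\kappa$ we sum these errors as before. Smaller $N$ are covered by increasing the constant. ∎

**Lemma 2.1.** There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $\mu$ be a probability vector with $s\ge1/\kappa$ non-zero entries. Let there be given at most $\kappa s$ linear functionals, and at most $\kappa s$ seminorms of the form

$$Z(y)=\sum_k\Big|\sum_i y_iv_i(k)\Big|,\qquad\text{where }\ \sum_k\max_i|v_i(k)|\le\eta .$$

Then there is a probability vector $\nu$ with at most $(1-\kappa)s$ non-zero entries such that all the functionals vanish at $\nu-\mu$, and $Z(\nu-\mu)\le4\eta/\sqrt s$ for all the seminorms.

**Proof.** Take $\kappa=\delta/4$, with $\delta$ from (F2). Number the entries so that $\mu_1,\dots,\mu_m$ are the $m=\lceil s/2\rceil$ smallest positive ones. Each of these is at most $2/s$. For $y\in R^m$ put $Wy=(\mu_1y_1,\dots,\mu_my_m,0,\dots,0)$.

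Let $H$ consist of those $y$ for which the given functionals and the sum of the coordinates all vanish at $Wy$. Its codimension is at most $\kappa s+1\le\delta m$.

A standard Gaussian vector $\xi$ in $H$ has covariance at most the identity. Hence

$$\mathbf E\Big|\sum_{i\le m}\mu_i\xi_iv_i(k)\Big|^2\le\sum_{i\le m}\mu_i^2|v_i(k)|^2\le\frac4s\max_i|v_i(k)|^2,$$

and so $\mathbf E Z(W\xi)\le2\eta/\sqrt s$. By Markov's inequality, each set $\{y\in H:Z(Wy)\le4\eta/\sqrt s\}$ has measure at least $1/2$. By (F1), their intersection $Q$ has measure at least $2^{-\kappa s}\ge e^{-\delta m}$.

Take the point $y\in Q\cap[-1,1]^m$ given by (F2). After a change of sign, at least $\delta m/2\ge\kappa s$ of its coordinates equal $-1$. Then $\nu=\mu+Wy$ has the required properties. ∎

## §3. THE DEFECT OF THE SUPPORT PRINCIPLE

**Example 3.1.** Let $n=K=1$, $A^0(x)=[x-1,x+1]$, $B^k(x)=[-1,1]$, and

$$S(x)=\max\{x(0),\ x(1),\ -x(0)-x(1)\}.$$

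The zero trajectory is optimal, and condition (a) forces $\psi=\varphi=0$. The exact adjoint equation then requires a non-trivial non-negative combination of $(1,0)$, $(0,1)$, $(-1,-1)$ to vanish. This takes all three scenarios. Thus the count $n+1$ printed in Theorems 4.1 and 4.2 of [3] is incorrect.

Let $e(n,K,N)$ be the infimum of all $\varepsilon$ with the following property: every optimal trajectory $\bar x$ of a regular process such that

$$\sum_{k=0}^K\max_{\alpha\in\Delta}|h_x(k,\bar x(k),\alpha)|\le1\tag{3.1}$$

satisfies the support principle with $N$ scenarios and defect $\varepsilon$. Condition (3.1) can always be achieved by scaling the cost.

**Theorem 3.1.** We have $e(n,K,N)=0$ for $N\ge d+1$. For $1\le N\le d$,

$$\frac1{12}\,\rho(n,N)\sqrt{1-\frac N{d+1}}\ \le\ e(n,K,N)\ \le\ C\rho(n,N).$$

The lower bound holds already for a process with linear costs and $A^k(x)=x+U/K$.

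**Proof.** The first assertion is (F0).

For the upper bound, take the multipliers given by (F0). If all $\mu_j$ vanish, there is nothing to prove. Otherwise scale the multipliers so that $\sum\mu_j=1$, and apply Theorem 2.1 to $g_j(k)=h_x(k,\bar x(k),\alpha_j)$. Replace $\mu$ by $\nu$, keeping $\psi$ and $\varphi$. Condition (a) is unchanged, and the residual becomes $\sum_j(\nu_j-\mu_j)g_j$.

For the lower bound, put

$$M=\min\{K+1,\lceil2N/n\rceil\},\qquad D=nM+1,\qquad\Delta=\{0,\dots,D-1\}.$$

The $D\times D$ matrix with entries $\cos(2\pi l\alpha/D)+\sin(2\pi l\alpha/D)$, $0\le l,\alpha<D$, has orthogonal rows of length $\sqrt D$. Its row $l=0$ consists of ones. Delete this row and call the columns $u_\alpha\in R^{D-1}$. Their coordinates are at most $\sqrt2$ in modulus, and for every probability vector $\nu$ with at most $N$ non-zero entries,

$$\sum_\alpha u_\alpha=0,\qquad\Big|\sum_\alpha\nu_\alpha u_\alpha\Big|^2=D|\nu|^2-1\ge\frac DN-1.\tag{3.2}$$

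Split $u_\alpha$ into $M$ vectors $u_{\alpha,b}\in R^n$. Choose disjoint blocks $I_1,\dots,I_M$, each of $p=\lfloor(K+1)/M\rfloor$ consecutive instants. Set

$$A^k(x)=x+U/K,\qquad B^k(x)=[-1,1],\qquad h(k,x,\alpha)=\frac{\langle u_{\alpha,b},x\rangle}{Mp\sqrt{2n}}\quad(k\in I_b),$$

with $h=0$ at the remaining instants. This process is regular and satisfies (3.1). Since $\sum_\alpha J(x,\alpha)=0$, we have $S\ge0$, so the zero trajectory is optimal.

Suppose that it satisfies the principle with $N$ scenarios and defect $\varepsilon$. Condition (a) forces $\psi=\varphi=0$. After scaling, the weights form a probability vector $\nu$ on $\Delta$ with at most $N$ non-zero entries, and

$$\sum_{k\in I_b}r(k)=\frac1{M\sqrt{2n}}\sum_\alpha\nu_\alpha u_{\alpha,b}.$$

The left side is a difference of two tail sums. Choosing the block for which it is largest and using (3.2), we get

$$2\varepsilon\ge\frac1M\sqrt{\frac{D/N-1}{2nM}}\ge\frac1{M\sqrt2}\sqrt{\frac1N-\frac1D}.$$

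Now $1/M\ge\frac13\min\{1,n/N\}$. Also, either $D=d+1$ or $D>2N$, and in both cases

$$\frac1N-\frac1D\ge\frac12\Big(\frac1N-\frac1{d+1}\Big).$$

The lower bound follows. ∎

**Remark 3.1.** The upper bound changes only the weights of the scenarios. It therefore holds in the full setting of [3], with intersections of mappings and further components of the criterion. If there are several minimax components, one treats the pairs (component, scenario) as scenarios, and $N$ counts them all together.

**Remark 3.2.** The defect controls the uniform error in the adjoint variable. Suppose that $A^k(x)=F_k(x)+U_k$ and $\sum\mu_j=1$, and put $\Phi_k=F_k'(\bar x(k))$. Let $\psi'$ solve the adjoint equations for $k=K,\dots,1$ exactly, with the same $\varphi$, $\mu_j$ and $\alpha_j$. Then $\beta=\psi-\psi'$ satisfies

$$\beta(k-1)=\sum_{l=k}^Kr(l)+\sum_{l=k}^{K-1}(\Phi_l^\top-I)\beta(l).$$

Gronwall's inequality gives $\max_k|\beta(k)|\le\varepsilon\exp\sum_l\|\Phi_l-I\|$.

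**Theorem 3.2.** Let $q\ge1$ be an integer. Consider a regular process with $h(k,x,\alpha)=f(x,\alpha)/(K+1)$. Suppose that $f_x(\cdot,\alpha)$ is of class $C^q$, with all partial derivatives of orders $0,\dots,q$ bounded in norm by 1. Let $\bar x$ be an optimal trajectory with $|\bar x(k+1)-\bar x(k)|\le1/K$. Then $\bar x$ satisfies the support principle with $N$ scenarios and defect $C(n,q)N^{-q-3/2}$.

For every $n$ and every $K\ge8N$, there are such a process and such a trajectory for which the defect is at least $c_qN^{-q-3/2}$, where $c_q>0$ depends only on $q$.

**Proof.** The upper bound follows from (F0) and Theorem 2.2, as in the preceding proof.

For the lower bound take $M=2N$, $D=M+1$, and the vectors $u_\alpha\in R^M$ of (3.2), now with scalar coordinates $u_{\alpha,b}$. Keep $A^k(x)=x+U/K$ and $B^k(x)=[-1,1]$, and put $\bar x(k)=(k/(2K),0,\dots,0)$.

Fix a smooth function $\chi\ge0$, supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. Let $f$ depend only on the first coordinate $x^1$, with

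$$\frac{\partial f}{\partial x^1}(x,\alpha)=a_qM^{-q}\sum_{b=1}^Mu_{\alpha,b}\,\chi(2Mx^1-b+1).$$

The derivative bounds hold for a small $a_q>0$ depending only on $q$. Choose the constant of integration so that $J(\bar x,\alpha)=0$. Then $f$ is linear in $u_\alpha$, so $\sum_\alpha f(x,\alpha)=0$ and $\bar x$ is optimal.

Again (a) forces $\psi=\varphi=0$, and the weights may be taken to form a probability vector $\nu$. By (3.2), some $b$ satisfies $|\sum_\alpha\nu_\alpha u_{\alpha,b}|\ge M^{-1/2}$. Sum the residuals over the instants with $b-1\le Mk/K\le b$. Since $K\ge4M$, the factor $\chi$ equals 1 at no fewer than $K/(4M)$ of them. Therefore

$$2\varepsilon\ge\tfrac18a_qM^{-q-3/2}.\qquad∎$$

## §4. AN OPTIMAL METHOD OF GENERATING SCENARIOS FOR A CONVEX PROCESS

The results of §3 start from a known optimal trajectory. For a convex process, the trajectory and the scenarios can be found together at the rate $\rho(n,N)$. Regularity is not needed in this section. We assume instead:

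1. The set $X$ of admissible trajectories is non-empty, compact and convex. Each $x\in X$ satisfies $x(0)=0$ and $|x(k+1)-x(k)|\le1/K$.
2. The functions $h(k,\cdot,\alpha)$ are convex, and $|h_x|\le1/K$.

For a non-empty finite set $\Delta'\subset\Delta$ put

$$V(\Delta')=\min_{x\in X}\max_{\alpha\in\Delta'}J(x,\alpha),\qquad V=\min_{x\in X}S(x).$$

Then $V(\Delta')\le V\le S(x)$ for all $x\in X$.

**Definition 4.1.** A *call* submits a trajectory $x\in X$ and receives a maximizer $\alpha$ of $J(x,\cdot)$, together with the function $J(\cdot,\alpha)$. A method knows $X$ and learns about the cost only through calls. Only the calls are counted.

**Theorem 4.1.** Under assumptions 1 and 2, there is a deterministic method that makes at most $N$ calls and returns a trajectory $\hat x\in X$ and a set $\Delta'$ of at most $N$ scenarios such that

$$S(\hat x)-V(\Delta')\le54\,\rho(n,N).$$

We use the centre-of-gravity method of Levin and Newman (see [7]), with volume replaced by the law of a Gaussian random walk. Barycentres of log-concave measures were used for learning problems in [14]. The treatment of the constraint $x\in X$ follows [15].

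**Proof.** On the space of trajectories with $y(0)=0$ put

$$(y,z)=\frac1K\sum_{k=1}^K\langle y(k),z(k)\rangle,\qquad\|y\|^2=(y,y),\qquad\mathcal E(y)=K\sum_{k=1}^K|y(k)-y(k-1)|^2.$$

Then $\mathcal E\le1$ on $X$, and the gradients of $J(\cdot,\alpha)$ for this scalar product have norm at most 1. Set

$$a=\sqrt{5/N},\qquad\tau=\min\{1,6n/N\},$$

and let $\gamma$ be the probability measure with density proportional to $\exp(-\mathcal E(y)/(2a^2))$.

Let $Q_0$ be the whole space. For $i=1,\dots,N$ proceed as follows.

- Let $z_i$ be the barycentre of $\gamma$ restricted to $Q_{i-1}$, and let $x_i$ be the point of $X$ nearest to $z_i$ in the norm $\|\cdot\|$.
- Make a call at $x_i$. Let $\alpha_i$ be the answer, and let $g_i$ be the gradient of $J(\cdot,\alpha_i)$ at $x_i$.
- Put $w_i=g_i+e_i$, where $e_i=(z_i-x_i)/\|z_i-x_i\|$, or $e_i=0$ if $z_i=x_i$.
- If $w_i=0$, stop. Otherwise put $Q_i=Q_{i-1}\cap\{z:(w_i,z-z_i)\le0\}$.

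Let $\Delta'$ consist of the answers, and let $\hat x$ be the point $x_i$ with the least value of $S$.

For every $y\in X$,

$$(w_i,z_i-y)=(g_i,x_i-y)+(g_i+e_i,z_i-x_i)+(e_i,x_i-y).$$

The second term is non-negative because $\|g_i\|\le1$. The third is non-negative because $x_i$ is a nearest point. By convexity, the first is at least $S(x_i)-J(y,\alpha_i)$. Choosing $y$ to attain $V(\Delta')$, we obtain

$$(w_i,z_i-y)\ge S(\hat x)-V(\Delta')\qquad\text{for all }i.\tag{4.1}$$

If the method stops with $w_i=0$, this proves the theorem. Otherwise (F3), applied to both sides of each cut, gives

$$0<\gamma(Q_N)\le(1-1/e)^N<e^{-0.4N}.$$

Suppose that $S(\hat x)-V(\Delta')\ge4a\tau$. By (4.1), $Q_N$ contains every $z$ such that $|(w_i,z-y)|\le4a\tau$ for all $i$. Lemma 4.1 below shows that these points have measure at least $e^{-0.4N}$, a contradiction. Finally, $4a\tau\le24\sqrt5\,\rho(n,N)<54\rho(n,N)$. ∎

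**Lemma 4.1.** Let $\|w_i\|\le2$ for $i=1,\dots,N$, and put $Q=\{z:|(w_i,z)|\le4a\tau\text{ for all }i\}$. If $\mathcal E(y)\le1$, then $\gamma(y+Q)\ge e^{-0.4N}$.

**Proof.** Since $Q$ is symmetric, we may average the density at $y+z$ and $y-z$. The inequality $\cosh\ge1$ then gives

$$\gamma(y+Q)\ge e^{-\mathcal E(y)/(2a^2)}\gamma(Q)\ge e^{-N/10}\gamma(Q).$$

In each of the $n$ coordinates, the form $\mathcal E$ is diagonalized by the sequences $\sin k\theta_l$, where $\theta_l=(2l-1)\pi/(2K+1)$ and $l=1,\dots,K$. Thus, in an orthonormal basis for $(\cdot,\cdot)$, the measure $\gamma$ has independent coordinates with standard deviations $a\sigma_l$, each repeated $n$ times, where

$$\sigma_l=\frac1{2K\sin(\theta_l/2)}\le\frac{2K+1}{2K(2l-1)}\le\frac3{2l}.$$

Also $\sigma_l\le1$, since $\|z\|^2\le\mathcal E(z)$ for all $z$.

Let $\gamma'$ be the Gaussian measure obtained by replacing each $\sigma_l$ by $\min\{\sigma_l,\tau\}$. A pointwise comparison of the densities gives

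$$\gamma\ge\Pi\,\gamma',\qquad\Pi=\prod_l\min\{1,\tau/\sigma_l\}^n.$$

If $\tau=1$, then $\Pi=1$. Otherwise put $t=3/(2\tau)=N/(4n)$ and $j=\min\{K,\lfloor t\rfloor\}$. Then

$$\Pi\ge(j!/t^j)^n\ge e^{-nt}=e^{-N/4}.$$

Under $\gamma'$, each $(w_i,z)$ has standard deviation at most $2a\tau$. Each of the $N$ slabs defining $Q$ therefore has measure greater than $0.954>e^{-1/20}$. By (F1), $\gamma'(Q)\ge e^{-N/20}$. Multiplying the three estimates proves the lemma. ∎

**Theorem 4.2.** There is an absolute constant $c_0>0$ with the following property. Let $K\ge2$ and $N\le nK/300$, and consider the process $x(0)=0$, $x(k+1)\in x(k)+U/K$.

(i) There are linear costs satisfying assumption 2 such that $V-V(\Delta')\ge c_0\rho(n,N)$ for every non-empty set $\Delta'$ of at most $N$ scenarios.

(ii) For every deterministic method making at most $N$ calls, there are linear costs satisfying assumption 2, and valid answers to the calls, for which the output $\hat x\in X$ satisfies $S(\hat x)-V\ge c_0\rho(n,N)$.

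**Proof.** Put $D=2N$ and $M=\lceil100N/n\rceil$. Then

$$nM\ge50D,\qquad M\le\lfloor K/2\rfloor,\qquad 1/M\ge\tfrac1{101}\min\{1,n/N\}.$$

Lemma 4.2 below gives an $nM\times D$ sign matrix $G$. Divide it into $M$ matrices $G_b$ of $n$ rows each, and put $v_b(y)=G_by/\sqrt n$ for $y\in R^D$. Then

$$|v_b(y)|\le\|y\|_1,\qquad\sum_b|v_b(y)|\ge\frac{\|Gy\|_1}n\ge\frac M4|y|.$$

Let $p=\lfloor K/(2M)\rfloor\ge K/(4M)$ and $k_b=2p(b-1)$. Define the linear cost

$$\ell_y(x)=\frac1K\sum_{b=1}^M\sum_{j=1}^p\big\langle v_b(y),\ x(k_b+p+j)-x(k_b+j)\big\rangle .$$

Each instant occurs at most once, so $\ell_y$ satisfies assumption 2 whenever $\|y\|_1\le1$. Consider the trajectory that makes steps of length $1/K$ in the direction $-v_b(y)$ between the instants $k_b$ and $k_b+2p$, for each $b$. It shows that

$$\min_X\ell_y\le-\frac{p^2}{K^2}\sum_b|v_b(y)|\le-\frac{|y|}{64M}.\tag{4.2}$$

Let $\mathbf e_1,\dots,\mathbf e_D$ be the unit vectors of $R^D$, and let $\bar{\mathbf e}$ be their mean.

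(i) Take $J(\cdot,\alpha)=\ell_{(\mathbf e_\alpha-\bar{\mathbf e})/2}$. These costs sum to zero, so $V=0$. A probability vector $\nu$ supported on $\Delta'$ satisfies

$$|\nu-\bar{\mathbf e}|^2=|\nu|^2-\frac1D\ge\frac1{2N}.$$

By the minimax theorem and (4.2),

$$V(\Delta')=\max_\nu\min_X\ell_{(\nu-\bar{\mathbf e})/2}\le-\frac1{128M\sqrt{2N}}.$$

(ii) We use the resisting oracle of [7]. Take $J(\cdot,\alpha)=\theta_\alpha\ell_{\mathbf e_\alpha}$, with signs $\theta_\alpha$ to be chosen. For every choice of signs, the minimax theorem and (4.2) give $V\le-1/(64M\sqrt D)$.

At a call $x$, choose, among the indices whose sign is not yet fixed, one that maximizes $|\ell_{\mathbf e_\alpha}(x)|$. Fix its sign so that $J(x,\alpha)\ge0$. Answer with a maximizer of $J(x,\cdot)$ among the indices whose signs are now fixed. This answer remains valid whatever signs are chosen later.

Since $D\ge N+1$, one sign is still free when the method stops. Choose it so that $S(\hat x)\ge0$, and fix the other signs arbitrarily.

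In both cases the gap is at least $1/(128M\sqrt{2N})\ge c_0\rho(n,N)$. ∎

The last lemma is a standard Euclidean embedding into $\ell_1$.

**Lemma 4.2.** If $R\ge50D$, there is an $R\times D$ matrix $G$ with entries $\pm1$ such that $\|Gy\|_1\ge R|y|/4$ for all $y\in R^D$.

**Proof.** Let the rows $\xi_1,\dots,\xi_R$ be independent random sign vectors. For $|y|=1$, the variable $\langle\xi_1,y\rangle$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $\mathbf E|\langle\xi_1,y\rangle|\ge1/\sqrt3$. Let $\eta_j$ be further independent random signs. Symmetrization and the contraction principle [16] give

$$\mathbf E\sup_{|y|=1}\Big(\mathbf E|\langle\xi_1,y\rangle|-\frac1R\sum_j|\langle\xi_j,y\rangle|\Big)\le\frac2R\,\mathbf E\Big|\sum_j\eta_j\xi_j\Big|\le2\sqrt{D/R}.$$

Since $1/\sqrt3-2/\sqrt{50}>1/4$, some realization has the required property. ∎

**Remark 4.1.** Theorem 3.1 does not determine the order of the defect when $N\le d$ and $N/d\to1$. Theorem 4.1 makes no claim about the work needed to compute the barycentres.
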